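\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\TP}{\mathcal{T}_P}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{A Dimensional Threshold for Stein Discrepancies with Score Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein Points approximate a distribution on $\R^d$ by minimising a kernel Stein discrepancy.
One of the kernels proposed for this purpose, the IMQ score kernel, compares two points only through their scores, and its guarantees have so far been confined to log-concave targets.
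This paper studies the kernel for all smooth, distantly dissipative targets with Lipschitz score.
The deciding quantity is the largest number $N$ of points, with nonsingular Hessian of the log density, that share one score.
If $N>d$, the discrepancy never controls weak convergence.
If $N<d$, it does control weak convergence for a Baire-generic target, even when the base kernel cannot tell distinct points apart.
Since $N$ is odd or infinite, this classifies generic targets in every even dimension.
We also give an explicit sufficient condition for control, and show that the largest number of modes compatible with control in this class is exactly $\lceil d/2\rceil$.
\end{abstract}

\section{Introduction}

We are concerned with representing a distribution $P$ on $\R^d$, whose density $p$ is known up to a constant, by points $\{x_i\}_{i=1}^n$ for which
\begin{equation}
\textstyle \frac1n\sum_{i=1}^n\delta_{x_i}\;\Rightarrow\;P, \label{eq:weak}
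\end{equation}
where $\Rightarrow$ denotes weak convergence.
The Stein Points of \citet{Chen2018} are chosen to drive a kernel Stein discrepancy \citep[KSD;][]{Chwialkowski2016,Liu2016,Gorham2017} to zero.
This delivers Eqn.~\ref{eq:weak} provided the KSD \emph{controls convergence}, a property that depends on both the base kernel and the target.

\citet{Chen2018} also introduced a base kernel that adapts to the target.
Their \emph{IMQ score kernel} is an inverse multiquadric (IMQ) kernel evaluated at the scores $\nabla\log p(x)$ and $\nabla\log p(x')$, and it is now available in software \citep{Gao2026}.
They proved convergence control for a class of log-concave targets, using invertibility of the score, and they saw the kernel fail in some experiments on a Gaussian mixture.
The general theory has since been extended considerably \citep{Barp2024,Kanagawa2022,Liu2026}, and it covers kernels composed with suitable diffeomorphisms.
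To our knowledge, it says nothing about the score kernel when the score is not injective, as happens for every multimodal target.

One might expect the answer to be simply negative.
A maximum mean discrepancy built on a feature map cannot separate two point masses with the same features.
We show that a KSD behaves differently.
Its test functions are vector fields, so each value of the score supplies $d$ equations, while each point with that score contributes one unknown.
Convergence control is governed by the comparison between these two numbers.

\paragraph{Our Contribution}
All results concern the IMQ score KSD and smooth, distantly dissipative targets with Lipschitz score.
Let $N$ be the largest number of points with nonsingular Hessian of $\log p$ that share a score.
\begin{itemize}
\item If $N>d$, an infinite-dimensional family of smooth densities has KSD exactly zero (Theorem~\ref{thm:fail}).
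\item If $N<d$, the KSD controls convergence for a Baire-generic target (Theorem~\ref{thm:generic}).
For even $d$, a generic target is therefore controlled if and only if $N<d$.
\item An explicit condition, involving analyticity and the Hessians at points that share a score, gives control without genericity (Theorem~\ref{thm:explicit}).
\item The largest number of modes that a controlled target can have is $\lceil d/2\rceil$ (Theorem~\ref{thm:modes}).
For $d\le2$, control forces log-concavity (Theorem~\ref{thm:low}).
\end{itemize}

\paragraph{Outline}
Section~\ref{sec:background} fixes the setting.
Section~\ref{sec:mixture} analyses the Gaussian mixture on which failures were first observed.
The general results are stated in Section~\ref{sec:theory}, and Section~\ref{sec:conclusion} lists what remains open.
Their proofs are in the Supplement.

\section{Background}\label{sec:background}

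Write $p\propto e^{-V}$, $\phi=\nabla V$ and $H=\nabla^2V$, so that the score is $-\phi$.
Let $\V$ be the class of $V\in C^\infty(\R^d)$ for which $H$ is bounded and
\[
(\phi(x)-\phi(x'))\cdot(x-x')\ge\kappa\|x-x'\|^2-C\qquad\text{for all }x,x',
\]
for some $\kappa>0$ and $C\ge0$.
These are the smooth members of the class used by \citet{Chen2018}.
For $V\in\V$ the map $\phi$ is proper and has topological degree one.

We give $C^\infty(\R^d)$ the Whitney topology.
This is a Baire space \citep[Ch.~II, \S3]{GG1973}, and $\V$ is open in it.
A property is \emph{generic} if it holds on a countable intersection of dense open subsets of $\V$.
Such an intersection is dense.

\subsection{The Score Kernel and Its Discrepancy}

The Langevin Stein operator is $\TP G=\nabla\cdot(pG)/p$.
Fix $c>0$ and $\beta\in(-1,0)$, and let $\K$ be the reproducing kernel Hilbert space of $(c^2+\|y-y'\|^2)^\beta$.
The IMQ score kernel is $(c^2+\|\phi(x)-\phi(x')\|^2)^\beta$.
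Its Stein test functions are
\begin{equation}
\A_Vg:=\TP(g\circ\phi)=\tr\big(H\,Dg(\phi)\big)-\phi\cdot g(\phi), \label{eq:A}
\end{equation}
and the KSD of a distribution $\mu$ with finite mean is
\[
\textstyle D_P(\mu)=\sup\big\{\int\A_Vg\dd\mu:\ \|g\|_{\K^d}\le1\big\}.
\]
We say that $D_P$ \emph{controls convergence} if $D_P(\mu_m)\to0$ implies $\mu_m\Rightarrow P$.

\subsection{Collisions of the Score}

The sets $\phi^{-1}(y)$ are called \emph{fibres}.
The \emph{corank} of $x$ is $\dim\ker H(x)$, and $x$ is \emph{regular} if its corank is zero.

\begin{definition}[Collision Number]
$N(V)$ is the supremum over $y$ of the number of regular points in $\phi^{-1}(y)$.
\end{definition}

Regular points persist when $y$ moves slightly.
By Sard's theorem, the supremum may therefore be taken over fibres that consist of regular points.
On such a fibre the signs of $\det H$ sum to one.
Hence $N(V)$ is odd or infinite.

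Fibres with singular points need a finer description.
Let $C_x^\infty$ be the ring of smooth germs at $x$, and let $(\phi-y)$ be the ideal generated by the components of $\phi-y$.
The dimension of $C_x^\infty/(\phi-\phi(x))$ is the \emph{multiplicity} of $x$.
For $y,\xi\in\R^d$ define
\begin{equation}
R_y=\bigoplus_{x\in\phi^{-1}(y)}C_x^\infty/(\phi-y),\qquad
\sigma_{y,\xi}:\R^d\to R_y,\quad a\mapsto\text{the class of }a\cdot H\xi. \label{eq:symbol}
\end{equation}
If the fibre consists of regular points $x_1,\dots,x_n$, then $R_y=\R^n$.
In that case $\sigma_{y,\xi}$ is onto exactly when the vectors $H(x_1)\xi,\dots,H(x_n)\xi$ are linearly independent.

\section{The Gaussian Mixture Test}\label{sec:mixture}

Write $x=(t,z)\in\R\times\R^{d-1}$.
Let $P$ be the equal mixture of two Gaussians with identity covariance and means $(\pm m,0)$, where $m>1$.
The experiment of \citet{Chen2018} has $d=2$ and $m=1.5$.
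Here $V=v(t)+\|z\|^2/2$ with $v'(t)=t-m\tanh(mt)$.
Let $p_1$ be the marginal density of $t$, and $t_*$ its positive mode.

\begin{proposition}[A Whole Mode Can Be Missed]\label{prop:mixture}
Let $\rho(t)$ equal $0$ for $t<0$, $1$ for $0\le t<t_*$, and $1-p_1(0)/p_1(t_*)$ for $t\ge t_*$.
Then the distribution $Q\propto\rho(t)P$ has $D_P(Q)=0$.
\end{proposition}

\begin{proof}
Let $G=g\circ\phi$ with $g\in\K^d$, and let $Z$ be standard Gaussian in $\R^{d-1}$.
Integration by parts gives
\[
\textstyle\int\rho\,\TP G\dd P=p_1(0)\,\mathbb{E}[G_1(t_*,Z)-G_1(0,Z)].
\]
This vanishes because $\phi(t_*,z)=\phi(0,z)$.
\end{proof}

Theorem~2 of \citet{Chen2018} can now be applied with $Q$ as the reference distribution.
It shows that greedy Stein Points confined to $\{t\ge0\}$ have KSD $O(\sqrt{\log(n)/n})$.
A search that never finds the second mode therefore still attains the guaranteed rate.

Whether such failure survives a perturbation of the target depends on $d$.
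Suppose $\tilde V-V$ has uniformly small derivatives up to order three.
Then $\tilde V$ still has two local minima.
The equation $\partial_z\tilde V=\text{const}$ defines a curve $z=\zeta(t)$, and the derivative of $\partial_t\tilde V(t,\zeta(t))$ is uniformly $C^1$-close to $v''$.
Since $v''$ has two zeros, both simple, and tends to one at infinity, Rolle's theorem gives $N(\tilde V)=3$.
By the results below, control fails for every such $\tilde V$ when $d\le2$, and holds for a generic one when $d\ge4$.

\section{Theoretical Results}\label{sec:theory}

We first treat the two sides of the threshold, and then draw consequences for the shape of the target.

\subsection{Loss of Convergence Control}

Our first result, proved in Section~\ref{pf:fail}, shows that more than $d$ collisions leave the target undetermined.

\begin{theorem}[Many Collisions Destroy Control]\label{thm:fail}
Let $V\in\V$ and $N(V)>d$.
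There is an infinite-dimensional space of functions $u\in C_c^\infty(\R^d)$ such that
\[
\textstyle\int u\dd P=0\qquad\text{and}\qquad\int u\,\TP(g\circ\phi)\dd P=0\quad\text{for all }g\in C^1(\R^d;\R^d).
\]
If $\|u\|_\infty\le1$, then $Q=(1+u)P$ is a distribution with $D_P(Q)=0$.
In particular, $D_P$ does not control convergence.
\end{theorem}

Since $g$ is arbitrary, no other smooth kernel of the score repairs the defect.
The proof also applies unchanged when $\phi$ is replaced by any smooth feature map $\R^d\to\R^d$ that takes one value at $d+1$ points with invertible Jacobian.

\subsection{Convergence Control without Injectivity}

Our main result, proved in Section~\ref{pf:generic}, is a converse for generic targets.

\begin{theorem}[Few Collisions Are Generically Harmless]\label{thm:generic}
For generic $V\in\V$, if $N(V)<d$ then $D_P$ controls convergence.
\end{theorem}

\begin{corollary}[Classification in Even Dimension]
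If $d$ is even, then for generic $V\in\V$ the discrepancy $D_P$ controls convergence if and only if $N(V)<d$.
\end{corollary}

Genericity cannot be dropped, as Proposition~\ref{prop:mixture} shows for $d\ge4$.
When control does hold, greedy Stein Points with the score kernel satisfy Eqn.~\ref{eq:weak}.
Indeed, $P$ is sub-Gaussian and the Stein kernel grows at most quadratically on the diagonal, so Theorem~2 of \citet{Chen2018} applies.

The idea behind Theorem~\ref{thm:generic} is as follows.
When $N<d$ there are oscillating fields $g$ for which $\A_Vg$ is almost zero.
A tiny ripple in $V$, placed near just one point of a fibre, breaks this cancellation at that point alone.
After rescaling, the perturbed target has a test function that singles out the point.
For generic $V$, the constraint so obtained passes back to $V$ itself.
This last step rests on generic continuity of semicontinuous functions \citep{Fort1951}, in the spirit of the generic uniqueness results of \citet{Mane1996}.

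The next theorem, proved in Section~\ref{pf:explicit}, applies to a given target and allows $N(V)=d$.

\begin{theorem}[An Explicit Condition for Control]\label{thm:explicit}
Let $d\ge2$ and $V\in\V$.
Suppose there are a compact set $Y\subset\R^d$ and a vector $\xi\ne0$ such that
\begin{enumerate}
\item for $y\notin Y$, the fibre $\phi^{-1}(y)$ is a single regular point;
\item $V$ is real analytic near $\phi^{-1}(Y)$;
\item for $y\in Y$, the map $\sigma_{y,\xi}$ is onto.
\end{enumerate}
Then $D_P$ controls convergence.
\end{theorem}

\subsection{Modes and Log-Concavity}

A \emph{mode} is a strict local maximum of $p$.
The final two results are proved in Sections~\ref{pf:modes} and~\ref{pf:low}.

\begin{theorem}[Maximal Number of Modes]\label{thm:modes}
For every $d\ge1$, the largest number of modes among targets $V\in\V$ for which $D_P$ controls convergence is $\lceil d/2\rceil$.
\end{theorem}

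\begin{theorem}[Dimensions One and Two]\label{thm:low}
Let $V\in\V$.
If $d=1$, then $D_P$ controls convergence if and only if $V''>0$ everywhere.
If $d=2$ and $D_P$ controls convergence, then $V$ is convex.
\end{theorem}

Thus log-concavity is necessary for control exactly when $d\le2$.
Theorem~\ref{thm:low} also shows that ``strictly concave'' in Theorem~4 of \citet{Chen2018} has to include nonsingularity of the Hessian, which their proof uses.
For example, $V(x)=x^2/2-\log\cosh x$ is strictly convex and has $D_P(\delta_0)=0$.

\section{Conclusion}\label{sec:conclusion}

A KSD can identify its target even though its base kernel is constant across several distinct points.
For the IMQ score kernel on $\V$, the number of collisions that can be tolerated is set by the dimension.
In practice, the kernel should not be used alone on a target that may have more than $\lceil d/2\rceil$ modes, or on one that may fail to be log-concave when $d\le2$.

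Several questions are left open.
For odd $d\ge3$ we construct controlled targets with $N=d$, but we do not decide whether a generic target with $N=d$ is controlled.
Our genericity is topological, so it makes no claim about a particular parametric family.
Finally, the results are qualitative, and we prove no rate linking $D_P$ to a metric for weak convergence.

\begin{thebibliography}{99}

\bibitem[Barp et~al.(2024)]{Barp2024}
A.~Barp, C.-J. Simon-Gabriel, M.~Girolami and L.~Mackey.
Targeted separation and convergence with kernel discrepancies.
\emph{JMLR}, 25, 2024. arXiv:2209.12835.

\bibitem[Bouchitt\'e et~al.(1997)]{BBS1997}
G.~Bouchitt\'e, G.~Buttazzo and P.~Seppecher.
Energies with respect to a measure and applications to low dimensional structures.
\emph{Calc. Var. PDE}, 5, 1997.

\bibitem[Chen et~al.(2018)]{Chen2018}
W.~Y. Chen, L.~Mackey, J.~Gorham, F.-X. Briol and C.~J. Oates.
Stein Points. \emph{ICML}, 2018. arXiv:1803.10161.

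\bibitem[Chwialkowski et~al.(2016)]{Chwialkowski2016}
K.~Chwialkowski, H.~Strathmann and A.~Gretton.
A kernel test of goodness of fit. \emph{ICML}, 2016.

\bibitem[Fort(1951)]{Fort1951}
M.~K. Fort. Points of continuity of semi-continuous functions.
\emph{Publ. Math. Debrecen}, 2, 1951.

\bibitem[Gao and Arias-Castro(2026)]{Gao2026}
J.~Gao and E.~Arias-Castro.
Kernelized Stein discrepancy for goodness-of-fit tests and Stein sampling in R.
arXiv:2608.26450, 2026.

\bibitem[Golubitsky and Guillemin(1973)]{GG1973}
M.~Golubitsky and V.~Guillemin.
\emph{Stable Mappings and Their Singularities}. Springer, 1973.

\bibitem[Gorham and Mackey(2017)]{Gorham2017}
J.~Gorham and L.~Mackey.
Measuring sample quality with kernels. \emph{ICML}, 2017. arXiv:1703.01717.

\bibitem[Gromov(1986)]{Gromov1986}
M.~Gromov. \emph{Partial Differential Relations}. Springer, 1986.

\bibitem[Hartman and Nirenberg(1959)]{HN1959}
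P.~Hartman and L.~Nirenberg.
On spherical image maps whose Jacobians do not change sign.
\emph{Amer. J. Math.}, 81, 1959.

\bibitem[Kanagawa et~al.(2022)]{Kanagawa2022}
H.~Kanagawa, A.~Barp, A.~Gretton and L.~Mackey.
Controlling moments with kernel Stein discrepancies. arXiv:2211.05408, 2022.

\bibitem[Liu et~al.(2016)]{Liu2016}
Q.~Liu, J.~Lee and M.~Jordan.
A kernelized Stein discrepancy for goodness-of-fit tests. \emph{ICML}, 2016.

\bibitem[Liu et~al.(2026)]{Liu2026}
Q.~Liu, L.~Mackey and C.~Oates.
Probabilistic inference and learning with Stein's method. arXiv:2603.07467, 2026.

\bibitem[Ma\~n\'e(1996)]{Mane1996}
R.~Ma\~n\'e.
Generic properties and problems of minimizing measures of Lagrangian systems.
\emph{Nonlinearity}, 9, 1996.

\bibitem[Tougeron(1968)]{Tougeron1968}
J.-C. Tougeron. Id\'eaux de fonctions diff\'erentiables I.
\emph{Ann. Inst. Fourier}, 18, 1968.

\bibitem[Tr\`eves(1975)]{Treves1975}
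F.~Tr\`eves. \emph{Basic Linear Partial Differential Equations}. Academic Press, 1975.

\end{thebibliography}

\newpage
\appendix
\noindent{\bf\Large Supplement}

\medskip\noindent
Section~\ref{pf:prelim} contains two lemmas that are used repeatedly.
The theorems are then proved in the order in which they were stated.

\section{Proofs of the Results in the Main Text}

\subsection{Preliminary Lemmas}\label{pf:prelim}

Let $\Sol(V)$ be the set of probability measures $Q$ such that
\begin{equation}
\textstyle\int\A_Vg\dd Q=0\qquad\text{for all }g\in C_c^\infty(\R^d;\R^d). \label{eq:stein}
\end{equation}
Each such $\A_Vg$ has compact support, since $\phi$ is proper, and $P\in\Sol(V)$.
By linearity, $g$ may be complex.
Given $Q$, we regard $r=Q/p$ as a generalised function, so that
\begin{equation}
\textstyle\int\TP G\dd Q=-\langle\nabla r,pG\rangle,\qquad G\in C_c^\infty(\R^d;\R^d). \label{eq:r}
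\end{equation}

Suppose that every fibre over an open set $B$ is a single regular point.
Then every $G$ compactly supported in $\phi^{-1}(B)$ has the form $g\circ\phi$.
So for $Q\in\Sol(V)$, $r$ is locally constant on $\phi^{-1}(B)$.
In particular, $\Sol(V)=\{P\}$ when $\phi$ is a diffeomorphism.

\begin{lemma}[Uniqueness Implies Control]\label{lem:reduce}
If $V\in\V$ and $\Sol(V)=\{P\}$, then $D_P$ controls convergence.
\end{lemma}

\begin{proof}
Let $D_P(\mu_m)\to0$.
Tightness follows as in \citet{Chen2018}.
The proof of \citet[Lem.~16]{Gorham2017} shows that $g(y)=y(a^2+\|y\|^2)^{\alpha-1}$ lies in $\K^d$ for $a>c/2$ and $0<\alpha<(\beta+1)/2$.
By Eqn.~\ref{eq:A}, $-\A_Vg$ is bounded below and tends to infinity.
Its $\mu_m$-integrals tend to zero, so $(\mu_m)$ is tight.

The IMQ kernel is a scale mixture of Gaussian kernels, so its spectral density is bounded below on compact sets.
Hence $\K$ contains all Schwartz functions with compactly supported Fourier transform, and these are dense in Schwartz space.
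For $g\in C_c^\infty$, the function $\A_Vg$ is therefore a uniform limit of functions $\A_Vg'$ with $g'\in\K^d$.
It follows that every weak limit point of $(\mu_m)$ lies in $\Sol(V)$.
\end{proof}

We use the preparation theorem in the following form \citep[Ch.~IV]{GG1973}.
If a map germ $\phi$ has finite multiplicity at $x$, then the germs at $x$ form a finitely generated module over the germs at $\phi(x)$, acting by composition with $\phi$.
This is due to Malgrange for smooth germs.
For analytic germs and formal power series it is the classical theorem of Weierstrass.

\begin{lemma}[Coordinates along a Fibre]\label{lem:prep}
Suppose $\dim R_{y_0}=n<\infty$.
Let $e_1,\dots,e_n$ be smooth functions near the fibre whose classes form a basis of $R_{y_0}$.
There is an open ball $B\ni y_0$ such that, on $\phi^{-1}(B)$, every polynomial has the form $\sum_jb_j(\phi)e_j$ with $b_j\in C^\infty(B)$, and
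\begin{equation}
\textstyle 1=\sum_jc^j(\phi)e_j,\qquad H=\sum_jh^j(\phi)e_j \label{eq:prep}
\end{equation}
with smooth scalars $c^j$ and smooth symmetric matrices $h^j$.
If $V$ and the $e_j$ are analytic near the fibre, the coefficients can be taken analytic.
\end{lemma}

\begin{proof}
The germs along the finite fibre form a finitely generated module over the germs at $y_0$.
By Nakayama's lemma, the $e_j$ generate it.
Expand the finitely many functions $1$, $H_{kl}$ and $x_ke_j$, where $x_k$ is the $k$th coordinate.
By properness, these expansions hold on $\phi^{-1}(B)$ for a small ball $B$.
Induction on the degree then handles all polynomials on the same set.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}: Many Collisions Destroy Control}\label{pf:fail}

There are a ball $B$ and smooth local inverses $\psi_0,\dots,\psi_d$ of $\phi$ on $B$ with disjoint images.
Given $u_0,\dots,u_d\in C_c^\infty(B)$, let $u=u_j\circ\phi$ on $\psi_j(B)$ and $u=0$ elsewhere.
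Integration by parts and a change of variables give
\[
\int u\,\TP(g\circ\phi)\dd P=-\int_Bg\cdot L(u_0,\dots,u_d)\dd y,\qquad
L(u_0,\dots,u_d)=\sum_{j=0}^d\Big(\frac{pH}{|\det H|}\circ\psi_j\Big)\nabla u_j.
\]
The system $L=0$ has $d$ equations and $d+1$ unknowns.
We obtain compactly supported solutions by the counting device of \citet[\S2.3.8]{Gromov1986}.

Let $L^*$ be the formal adjoint.
We seek $S^*=\sum_{|\alpha|\le K}s_\alpha(y)\cdot\partial^\alpha$, with $s_\alpha(y)\in\R^{d+1}$, such that $S^*L^*=0$.
The coefficients $s_\alpha$ are not differentiated in this identity.
At each $y$ it is thus a homogeneous linear system of $d\binom{K+1+d}{d}$ equations in $(d+1)\binom{K+d}{d}$ unknowns.
For $K=d^2$ there are more unknowns than equations.
On a smaller ball where the system has constant rank, it has a smooth solution that vanishes nowhere.

Taking adjoints gives $LS=0$ on that ball, so $(u_0,\dots,u_d)=S\chi$ is a solution for every test function $\chi$.
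The operator $S$ is nonzero on every open subset, because $S^*$ is.
Test functions with disjoint supports therefore give infinitely many independent solutions.
The requirement $\int u\dd P=0$ is a single further linear condition. \qed

\subsection{Proof of Theorem~\ref{thm:generic}: Few Collisions Are Generically Harmless}\label{pf:generic}

By Lemma~\ref{lem:reduce}, it suffices to show that $\Sol(V)=\{P\}$.
We first derive differential equations for $r$ that involve one point of a fibre at a time.
We then show that there are enough of them outside a small exceptional set.
Finally, positivity of $Q$ rules out mass on that set.

\subsubsection{Stable Targets}

For continuous $h$ vanishing at infinity, let $M_h(V)=\sup_{Q\in\Sol(V)}|\int h\dd Q|$.
Call $V$ \emph{stable} if every $M_h$ is continuous at $V$ and, when $N(V)<\infty$, $N$ is constant near $V$.

\begin{lemma}[Stability Is Generic]\label{lem:stable}
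A generic $V\in\V$ is stable.
\end{lemma}

\begin{proof}
Apply Eqn.~\ref{eq:stein} to $g(y)=\chi(y/T)\,y/\sqrt{1+\|y\|^2}$, with $\chi$ a nonnegative cutoff, and let $T\to\infty$.
This gives $\int\|\phi\|\dd Q\le C_d(1+\sup\|H\|)$ for $Q\in\Sol(V)$.

Now suppose $\|V_m-V\|_{C^2}\to0$ in the uniform norm, and let $Q_m\in\Sol(V_m)$.
The bound shows that $(Q_m)$ is tight.
Its limit points lie in $\Sol(V)$, because $\A_{V_m}g\to\A_Vg$ uniformly.
Hence $M_h$ is upper semicontinuous for uniform $C^2$ convergence, and so for the finer Whitney topology.

The discontinuities of $M_h$ lie in the boundaries of the open sets $\{M_h<q\}$, $q\in\mathbb Q$, and these boundaries are nowhere dense.
Since $|M_h-M_{h'}|\le\|h-h'\|_\infty$, countably many $h$ suffice.
The sets $\{N\ge n\}$ are open by the inverse function theorem, and we remove their boundaries as well.
\end{proof}

\subsubsection{Isolating One Point of a Fibre}

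\begin{lemma}[Transport Equation]\label{lem:transport}
Let $V$ be stable, let $\sigma_{y_0,\xi}$ be onto, and let $a\in\ker\sigma_{y_0,\xi}$.
Near $\phi^{-1}(y_0)$ there is a smooth vector field $X$, equal to $a$ on the fibre, such that
\[
(\xi\cdot H\xi)\,X\cdot\nabla r=0\qquad\text{for every }Q\in\Sol(V).
\]
\end{lemma}

\begin{proof}
Take $B$ and the $e_j$ from Lemma~\ref{lem:prep}.
For $b\in C_c^\infty(B;\mathbb C^n)$ write $[b]=\sum_jb_j(\phi)e_j$, extended by zero.
For $g$ compactly supported in $B$, Eqn.~\ref{eq:prep} gives
\[
\A_Vg=[Lg],\qquad (Lg)_j=\tr(h^jDg)-c^j\,y\cdot g.
\]
Let $\Sigma(y)$ be the $n\times d$ matrix with rows $h^j(y)\xi$.
Then
\begin{equation}
L(e^{\ii\lambda\xi\cdot y}g)=e^{\ii\lambda\xi\cdot y}(\ii\lambda\Sigma g+Lg). \label{eq:wkb}
\end{equation}
The matrix $\Sigma(y_0)$ represents $\sigma_{y_0,\xi}$.
After shrinking $B$, $\Sigma$ therefore has a smooth right inverse $\Sigma^+$.

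Choose a real $a_0\in C_c^\infty(B;\R^d)$ with $\Sigma a_0=0$ and $a_0(y_0)=a$.
Put $X=a_0(\phi)$ and $\theta=\xi\cdot\phi$.
Then
\begin{equation}
X\cdot\nabla\theta=X\cdot H\xi=[\Sigma a_0]=0. \label{eq:orth}
\end{equation}
Fix a real $\chi\in C_c^\infty(\phi^{-1}(B))$, and set $G_0=\chi(\xi\cdot H\xi)X$ and $h=\TP G_0$.
By Eqn.~\ref{eq:r}, it suffices to prove $M_h(V)=0$.
Fix an integer $K\ge2$.
All estimates below are uniform in $x$ as $\lambda\to\infty$, with $K$ fixed.

\emph{An almost null field.}
Define $a_{j+1}=-\Sigma^+La_j$ and
\[
\textstyle g=e^{\ii\lambda\xi\cdot y}\sum_{j=0}^{K+6}(\ii\lambda)^{-j}a_j.
\]
The terms in Eqn.~\ref{eq:wkb} telescope, leaving $\A_Vg=O(\lambda^{-K-6})$.

\emph{A ripple in the target.}
Let $f=2\chi\cos(\lambda\theta)$ and $\varepsilon=\lambda^{-K-6}$.
Taylor expansion of Eqn.~\ref{eq:A} in $\varepsilon$ gives
\[
\A_{V+\varepsilon f}\,g=\A_Vg+\varepsilon\big\{\TP(Dg(\phi)\nabla f)-\nabla f\cdot g(\phi)\big\}+O(\varepsilon^2\lambda^5).
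\]
Here $\nabla f\cdot g(\phi)=O(\lambda)$.
We also have
\[
\nabla f=e^{-\ii\lambda\theta}(\nabla\chi-\ii\lambda\chi H\xi)+e^{\ii\lambda\theta}(\nabla\chi+\ii\lambda\chi H\xi),
\]
and the leading term of $Dg(\phi)$ is $\ii\lambda e^{\ii\lambda\theta}X\xi^\top$.
Multiplying out,
\[
Dg(\phi)\nabla f=\big(\lambda^2G_0+O(\lambda)\big)+e^{2\ii\lambda\theta}\big(-\lambda^2G_0+\lambda G_1+O(1)\big).
\]
The remainders are bounded as stated in $C^1$, and $G_1$ is a smooth field supported in $\supp\chi$ that does not depend on $\lambda$.
On applying $\TP$, the only term of order $\lambda^3$ is a multiple of $G_0\cdot\nabla\theta$, which is zero by Eqn.~\ref{eq:orth}.
Therefore
\begin{equation}
(\varepsilon\lambda^2)^{-1}\A_{V+\varepsilon f}\,g=h+e^{2\ii\lambda\theta}h_2+O(\lambda^{-1}),
\qquad h_2=-h+2\ii\,G_1\cdot\nabla\theta. \label{eq:ripple}
\end{equation}

\emph{Removing the oscillation.}
Let $\rho\in C_c^\infty(B)$ equal one on $\phi(\supp\chi)$.
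By Lemma~\ref{lem:prep}, the product of $\rho(\phi)$ with any polynomial has the form $[b]$.
By polynomial approximation we can thus choose $b$ with $\|[b]-h_2\|_\infty\le1/K$.
Put $g'=(2\ii\lambda)^{-1}e^{2\ii\lambda\xi\cdot y}\Sigma^+b$.
Eqn.~\ref{eq:wkb} gives $\A_Vg'=e^{2\ii\lambda\theta}[b]+O(\lambda^{-1})$, and replacing $V$ by $V+\varepsilon f$ changes this by $O(\varepsilon\lambda^3)$.
Subtracting from Eqn.~\ref{eq:ripple}, we obtain
\[
\big\|\A_{V+\varepsilon f}\big((\varepsilon\lambda^2)^{-1}g-g'\big)-h\big\|_\infty\le1/K+O(\lambda^{-1}).
\]

For large $\lambda$, the potential $V_K=V+\varepsilon f$ thus satisfies $M_h(V_K)\le2/K$ and $\|V_K-V\|_{C^K}\le1/K$.
All these perturbations are supported in $\supp\chi$, so $V_K\to V$ in the Whitney topology.
Stability now gives $M_h(V)=0$.
\end{proof}

\subsubsection{General Position}

Write $u\odot v=uv^\top+vu^\top$.
The dimension counts below rest on the following fact.

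\begin{lemma}[Spans of Symmetric Products]\label{lem:span}
Let $A(\xi)\subset\R^d$ be the kernel of a matrix depending polynomially on $\xi$, and let $\xi$ range over a nonempty Zariski-open set on which that matrix has maximal rank.
Let $\pi:\R^d\to\R^m$ be linear and onto, with $\pi A(\xi)\ne0$ for all these $\xi$.
Let $\mathcal L$ be the span of $\mathcal C=\{\pi a\odot\pi\xi:a\in A(\xi)\}$.
Then $\dim\mathcal L\ge m$.
If $m\ge3$ and the spaces $\pi A(\xi)$ do not all lie in one line, then $\dim\mathcal L\ge m+1$.
\end{lemma}

\begin{proof}
The pairs $(\pi a,\pi\xi)$ with both entries nonzero form a semialgebraic set of dimension at least $m+1$.
On such pairs, $\odot$ has fibres of dimension at most one.
Hence $\dim\mathcal C\ge m$.

Now make the extra assumptions, and suppose $\dim\mathcal L=m$.
Then $\mathcal C$ has interior in $\mathcal L$, so every element of $\mathcal L$ has rank at most two.
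If no element of $\mathcal C$ had rank two, $\mathcal L$ would contain $v\odot v$ for an open set of $v$, and hence all symmetric matrices.
This is impossible, so by continuity there is an open set of $\xi$ for which some $S=\pi a\odot\pi\xi$ has rank two.

Let $\Pi$ be the range of such an $S$.
For $S'\in\mathcal L$, the matrix $S+tS'$ has rank at most two for all $t$.
To first order in $t$, this forces $S'$ to vanish as a form on $\Pi^\perp$.
Taking $S'=\pi a'\odot\pi\xi'$ with $\pi\xi'\notin\Pi$ gives $\pi a'\in\Pi$.
By continuity, all the spaces $\pi A(\xi')$ lie in $\Pi$, and by assumption they span it.
So $\Pi$ does not depend on $\xi$.
But it contains $\pi\xi$ for an open set of $\xi$, which contradicts $m\ge3$.
\end{proof}

Let $C_e$ be the set of points of corank $e$, and let $E=\phi(\bigcup_{e\ge2}C_e)$.
The set $E$ is closed, by properness.
Let $E'$ be the set of $y\notin E$ for which no $\sigma_{y,\xi}$ is onto.
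For the remaining $y$, define
\[
W_y=\operatorname{span}\bigcup\{\ker\sigma_{y,\xi}:\sigma_{y,\xi}\text{ is onto}\},\qquad s(y)=d-\dim W_y.
\]
For subsets of $\R^d$, dimension means Hausdorff dimension.

\begin{lemma}[General Position]\label{lem:position}
Let $d\ge4$.
For generic $V\in\V$, if $N(V)<d$ then the following hold.
\begin{enumerate}
\item[(a)] All multiplicities are finite, every fibre has at most $d-1$ points, and $\dim R_y\le d-1$ for $y\notin E$.
\item[(b)] $C_e$ is empty or a submanifold of dimension $d-e(e+1)/2$, and $\dim\phi^{-1}(E)\le d-3$.
\item[(c)] The Hessians at the points of a fibre are linearly independent.
If one point $x_1$ has corank at least two, the restrictions of the other Hessians to $\ker H(x_1)$ are linearly independent.
\item[(d)] $E'$ is countable.
\item[(e)] For $s\ge1$, the set of $x$ with $\phi(x)\notin E\cup E'$ and $s(\phi(x))=s$ has dimension at most $d-s-1$.
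\end{enumerate}
\end{lemma}

\begin{proof}
The multijet transversality theorem states that the jets of a generic function at $k$ distinct points are transverse to any given submanifold of the multijet space \citep[Ch.~II, Thm.~4.13]{GG1973}.
Requiring $k$ points to share a fibre imposes $(k-1)d$ conditions on first derivatives.
Stratification therefore gives the following principle.

\begin{quote}
$(*)$ Consider a semialgebraic condition of codimension $q$ on finitely many derivatives of order at least two at $k$ points.
For generic $V$, the $k$-tuples of distinct points in a common fibre that satisfy it form a finite union of manifolds of dimension at most $d-q$.
This set is countable if $q=d$ and empty if $q>d$.
\end{quote}

\emph{Part (a).}
Infinite multiplicity has infinite codimension, by a standard argument going back to \citet{Tougeron1968}.
Let $Z_K$ be the set of $K$-jets $f$ at a critical point for which $\dim\R[x]/((\nabla f)+\mathfrak m^K)\ge K$, where $\mathfrak m$ is the maximal ideal.
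This set is algebraic, and by Nakayama's lemma it describes multiplicity at least $K$.
Every $K$-jet $f$ has the extension $f+\sum_ix_i^{K+1}$, whose multiplicity is at most $K^d$ by B\'ezout's theorem.
For $K'>K^d$, the set $Z_{K'}$ thus lies in the preimage of $Z_K$ and contains none of its irreducible components.
So the codimensions tend to infinity, and $(*)$ applies.

By Lemma~\ref{lem:stable}, we may assume that $N$ is constant near $V$.
Given $k$ points of a fibre, adding small cut-off quadratics centred at them makes them regular without changing their gradients.
Hence $k\le N(V)$.

Next let $x\in\phi^{-1}(y)$ have corank one and multiplicity $\mu\ge2$, and translate $x$ to the origin.
The adjugate of $H(x)$ is symmetric of rank one, so some principal minor of order $d-1$ is nonzero.
Split the coordinates as $(t,z)$ so that $\partial_z^2V$ is invertible.
The equation $\partial_zV=y_z$ defines a curve $z=\zeta(t)$.
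Set $F(t)=\partial_tV(t,\zeta(t))-y_t$.
Restriction to the curve identifies $C_x^\infty/(\phi-y)$ with $\R[t]/(t^\mu)$, and $F$ vanishes to order exactly $\mu$.
Along the curve, with $G=\partial_z^2V$ and $\Lambda=(-\zeta',\,I)$,
\begin{equation}
H=\Lambda^\top G\Lambda+\operatorname{diag}(F',0),\qquad \det H=F'\det G. \label{eq:curve}
\end{equation}

The polynomial interpolating $F$ at $0,\eta,\dots,(\mu-1)\eta$ tends to zero with $\eta$.
Subtract from $V$ a cut-off antiderivative of this polynomial in $t$.
The new $F$ has $\mu$ zeros near the origin, which are simple by Rolle's theorem.
By Eqn.~\ref{eq:curve}, $x$ has split into $\mu$ regular points of the same fibre.
Doing this at each singular point of a fibre over $y\notin E$ gives $\dim R_y\le N(V)$.

\emph{Parts (b) and (c).}
Symmetric matrices of corank $e$ form a manifold of codimension $e(e+1)/2$.
Transversality and $(*)$, with $k=1,2$, give (b).

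By (a), we need only consider $k\le d-1$ in (c).
Linear dependence of $k$ symmetric matrices has codimension $d(d+1)/2-(k-1)>d$.
The restrictions of symmetric matrices to a subspace of dimension at least two form a space of dimension at least $2d-1$.
Dependence of $k-1$ such restrictions therefore has codimension at least $2d-1-(k-2)>d$.
Now apply $(*)$.

\emph{Parameters for (d) and (e).}
Fix the number of points in a fibre over $y\notin E$, their multiplicities, and the coordinate $t$ at each singular point.
There are finitely many choices, and $n=\dim R_y\le d-1$.

At a singular point, put $w=(1,\zeta'(0))$.
The $i$th Taylor coefficient of $H$ along the curve is $\nabla^{i+2}V[w,\dots,w,\cdot,\cdot]/i!$ plus a function of lower derivatives.
Contraction with $w\ne0$ is onto, so the map from jets to the first $\mu$ coefficients of $H$ is a submersion.
By Eqn.~\ref{eq:curve}, the first $\mu$ coefficients of $G$, $\zeta'$ and $F'$ are equivalent coordinates.
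Multiplicity $\mu$ imposes $\mu-1\ge1$ conditions, all on $F'$.
We call the coefficients of $\zeta'$ and $F'$ \emph{auxiliary}.

List as $H_1,\dots,H_n$ the Hessians at the regular points and the first $\mu$ coefficients of $H$ at each singular point, in increasing order at each point.
Then $\sigma_{y,\xi}a=(a\cdot H_j\xi)_{j\le n}$, and
\[
H_j=\pi_j^\top G_j\pi_j+(\text{a function of the auxiliary data and }G_1,\dots,G_{j-1}).
\]
Here $G_j$ ranges over an open set of symmetric $m_j\times m_j$ matrices.
At a regular point, $m_j=d$ and $\pi_j=I$.
At a singular point, $m_j=d-1$ and $\pi_j=\Lambda(0)$, whose kernel is spanned by $w$.
In the remainder of the proof, $\xi$ ranges over a Zariski-open set on which all relevant ranks are maximal.

\emph{Part (d).}
If no $\sigma_{y,\xi}$ is onto, there is a $j$ such that $a\cdot H_j\xi=0$ for all $\xi$ and all $a\in A(\xi)=\{H_i\xi:i<j\}^\perp$.
Since $\dim A(\xi)\ge2$, we have $\pi_jA(\xi)\ne0$.
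Given the earlier data, Lemma~\ref{lem:span} shows that $G_j$ satisfies at least $m_j$ independent affine equations.
If $m_j=d-1$, the multiplicity imposes at least one more condition.
The codimension is thus at least $d$, and $(*)$ applies.

\emph{Part (e).}
Treat $W=W_y$ as an extra parameter, ranging over a Grassmannian of dimension $s(d-s)$.
The spaces $A_j(\xi)=W\cap\{H_i\xi:i<j\}^\perp$ decrease from $A_1=W$, of dimension $d-s$, to $A_{n+1}=\ker\sigma_{y,\xi}$, of dimension $d-n$.
Hence $A_{j+1}=A_j$ for exactly $s$ indices $j$.
Fix this set $J$ of indices.

For $j\in J$ we have $a\cdot H_j\xi=0$ for all $a\in A_j(\xi)$.
These are affine equations for $G_j$, determined by $W$, the auxiliary data and $G_1,\dots,G_{j-1}$.
They include the equations with $a\in\ker\sigma_{y,\xi}$, so Lemma~\ref{lem:span} bounds their rank below by $m_j$, provided $\pi_j\ker\sigma_{y,\xi}\ne0$.

To check this proviso, note that the kernel is nonzero because $n<d$.
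At a singular point it does not contain $w$, except for $\xi$ in a proper subspace.
Otherwise $Hw\equiv0$ modulo $t^\mu$, and hence $\det H\equiv0$ modulo $t^\mu$.
This contradicts Eqn.~\ref{eq:curve}, by which $\det H$ has order $\mu-1$.

Choosing the $G_j$ in order and then forgetting $W$, we find that the condition has codimension at least
\[
\sum_{j\in J}m_j-s(d-s)+\sum_{\text{singular points}}(\mu-1)\;\ge\;s^2-s+1.
\]
For $s\ge2$ this is at least $s+1$.
For $s=1$ we have $m_j\ge3$ and $\dim\pi_jW\ge d-2\ge2$.
The second part of Lemma~\ref{lem:span} then supplies one more equation, so the codimension is at least two.
Part (e) now follows from $(*)$.
\end{proof}

\begin{lemma}[Embedded Pieces]\label{lem:pieces}
If all multiplicities are finite, every submanifold $S\subset\R^d$ is a countable union of submanifolds on which $\phi$ is an embedding.
\end{lemma}

\begin{proof}
We use induction on $m=\dim S$; the case $m=0$ is trivial.
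Take coordinates $t_1,\dots,t_m$ on $S$ centred at a point $x$.
By formal preparation, $\R[[t]]$ is a finite module over the subring of power series in $\phi|_S-\phi(x)$.
Each $t_i$ is therefore a root of a monic polynomial $q_i$ over that subring.
If $q_i$ has minimal degree, then $q_i'(t_i)\ne0$.
Differentiating $q_i(t_i)=0$ expresses $q_i'(t_i)\,\mathrm dt_i$ in terms of the $\mathrm d\phi_k$.
Hence $D(\phi|_S)$ has rank $m$ over the fraction field of $\R[[t]]$.

In any chart, the sum $\Delta$ of the squared $m\times m$ minors thus has a nonzero Taylor series at every point.
At each zero of $\Delta$, some derivative $\partial^\alpha\Delta$ vanishes with nonzero gradient.
So the zeros lie in countably many hypersurfaces of $S$, to which the induction hypothesis applies.
Elsewhere, $\phi|_S$ is locally an embedding.
\end{proof}

\subsubsection{Completing the Proof}

Let $V$ be stable with $N(V)<d$.
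If $d\le3$, then $N=1$ near $V$.
A singular point could be perturbed to have $\det H<0$, which would force $N\ge3$ because the degree is one.
So all points are regular, $\phi$ is a diffeomorphism, and $\Sol(V)=\{P\}$.
Assume from now on that $d\ge4$ and that $V$ satisfies Lemma~\ref{lem:position}.
Let $Q\in\Sol(V)$ and $\Omega=\supp\nabla r$.

\paragraph{Locating $\Omega$}
We claim that $\Omega\subset\phi^{-1}(E\cup E')$.
If not, choose $x_0\in\Omega$ with $y_0=\phi(x_0)\notin E\cup E'$ and with $s=s(y_0)$ as small as possible.
By (a), $s\le d-1$.

Since $H(x_0)\ne0$, the condition $\xi\cdot H(x_0)\xi\ne0$ holds for a dense set of $\xi$.
The kernels of the corresponding surjective maps $\sigma_{y_0,\xi}$ still span $W_{y_0}$, by continuity.
Lemma~\ref{lem:transport} thus gives $d-s$ smooth fields $X$, linearly independent at $x_0$, with $X\cdot\nabla r=0$ near $x_0$.
If $s=0$, this contradicts $x_0\in\Omega$.

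If $s\ge1$, the local flows of these fields preserve $r$, and hence preserve $\Omega$.
Composing the flows shows that $\Omega$ contains a submanifold through $x_0$ of dimension $d-s\ge1$.
Shrink it to avoid the closed set $\phi^{-1}(E)$.
By (a), (d) and the minimality of $s$, all but countably many of its points have $s(\phi(x))\ge s$.
This contradicts (e), and the claim follows.

By (b) and (d), the closed set $\Omega$ has dimension at most $d-3$, so its complement is connected.
Hence $r$ equals a constant $r_0$ there, and $Q=r_0P+Q'$ with $Q'=Q|_\Omega\ge0$.
The measure $Q'$ also satisfies Eqn.~\ref{eq:stein}.

\paragraph{Removing the singular part}
Let $\nu$ be the image of $Q'$ under $\phi$, and let $\bar H(y)$ be the conditional mean of $H$ given $\phi=y$.
Thus $\bar H(y)$ is a convex combination of the Hessians on the fibre, and
\[
\textstyle\int\{\tr(\bar H\,Dg)-y\cdot g\}\dd\nu=0.
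\]
Take $g=\delta\,\vartheta(\rho/\delta)\,a$, where $\rho$ is a smooth function, $a$ is a test field, and $\vartheta\in C_c^\infty(\R)$ has $\vartheta'(0)=1$.
Letting $\delta\to0$ gives $\bar H\nabla\rho=0$ at $\nu$-almost every point of $\{\rho=0\}$.
Consequently, for any submanifold $Y$,
\begin{equation}
\operatorname{range}\bar H(y)\subset T_yY\qquad\text{for $\nu$-almost every }y\in Y. \label{eq:tangent}
\end{equation}
This is a familiar tangency property of measures whose divergence is a measure \citep{BBS1997}.

For a single point $Y=\{y\}$ of positive mass, Eqn.~\ref{eq:tangent} gives $\bar H(y)=0$, contrary to (c).
So $\nu(E')=0$.

By Lemma~\ref{lem:pieces}, $E$ is a countable union of manifolds $Y=\phi(S)$, where $S\subset C_e$, $e\ge2$, and $\phi|_S$ is an embedding.
Suppose Eqn.~\ref{eq:tangent} holds at $y=\phi(x_1)$ with $x_1\in S$.
Since $T_yY\subset\operatorname{range}H(x_1)$, the symmetric matrix $\bar H(y)$ vanishes on $\ker H(x_1)$.
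By (c), the other points of the fibre have weight zero, so $\bar H(y)=H(x_1)$.
Its rank is $d-e>d-e(e+1)/2\ge\dim Y$, which contradicts Eqn.~\ref{eq:tangent}.
Hence $\nu(E)=0$.

It follows that $Q'=0$ and $Q=P$. \qed

\subsection{Proof of Theorem~\ref{thm:explicit}: An Explicit Condition for Control}\label{pf:explicit}

We use Holmgren's theorem \citep[\S21]{Treves1975}.
Consider a square, homogeneous, first order linear system with analytic coefficients, whose principal symbol at $(y_0,\xi)$ is invertible.
A distributional solution near $y_0$ that vanishes where $\xi\cdot y>\xi\cdot y_0$ vanishes in a neighbourhood of $y_0$.

Let $Q\in\Sol(V)$.
By the first assumption, $r$ is locally constant off $\phi^{-1}(Y)$.
As $d\ge2$, it equals a single constant $r_0$ outside a large ball.
The signed measure $U=Q-r_0P$ has compact support and satisfies Eqn.~\ref{eq:stein}.
Suppose $U\ne0$, and let $y_0$ maximise $\xi\cdot y$ over $\phi(\supp U)$.

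If $y_0\notin Y$, then $r-r_0$ is constant near the unique preimage of $y_0$, and it is zero where $\xi\cdot\phi>\xi\cdot y_0$.
So $U$ vanishes near that preimage, a contradiction.

If $y_0\in Y$, reorder the coordinates so that $e_k=(H\xi)_k$, $k\le n$, form a basis of $R_{y_0}$.
Apply the analytic case of Lemma~\ref{lem:prep}, and let $\omega_j$ be the image of $e_jU$ under $\phi$, on $B$.
Eqn.~\ref{eq:stein}, for fields with only a $k$th component, becomes
\[
\sum_{j,l}\partial_l(h^j_{kl}\,\omega_j)+y_k\sum_jc^j\omega_j=0,\qquad k=1,\dots,n.
\]
In $R_{y_0}$ we have $e_k=\sum_j(h^j(y_0)\xi)_k\,e_j$, so the principal symbol at $(y_0,\xi)$ is the identity.
By Holmgren's theorem, all $\omega_j$ vanish on a ball $B'\ni y_0$.

Lemma~\ref{lem:prep} now shows that, for $\chi\in C_c^\infty(B')$, the compactly supported measure $\chi(\phi)U$ annihilates all polynomials.
It is therefore zero, which contradicts $y_0\in\phi(\supp U)$.
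Hence $U=0$ and $Q=P$, and Lemma~\ref{lem:reduce} applies. \qed

\subsection{Proof of Theorem~\ref{thm:modes}: Maximal Number of Modes}\label{pf:modes}

\paragraph{Upper bound}
Suppose $p$ has at least $m$ modes.
For small $y$, the function $V(x)-y\cdot x$ has a local minimum near each of them.
Choose $y$ so that its fibre consists of regular points.
Then $\det H>0$ at these $m$ minima.
Since the degree is one, the fibre has at least $m-1$ further points with $\det H<0$.
So $N(V)\ge2m-1$, and by Theorem~\ref{thm:fail} control requires $m\le\lceil d/2\rceil$.

\paragraph{A degenerate target}
For $d\le2$ a Gaussian attains the bound.
Let $d\ge3$, $m=\lceil d/2\rceil$ and $n=2m-1\le d$.
Near the origin of $\R\times\R^{d-1}$, set
\[
V_0(t,z)=\frac{t^{n+1}}{n+1}+\frac12\sum_{j=1}^{d-1}w_j(t)z_j^2,\qquad w_j(t)=e^{jt+d^2t^2}.
\]
The $z$-block of the Hessian is positive definite, and its Schur complement is
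\[
nt^{n-1}+\frac12\sum_j\big(2d^2-(j+2d^2t)^2\big)w_j(t)z_j^2.
\]
As $n$ is odd, this is positive on $0<\|x\|\le2\delta$ for some $\delta>0$.

Let $\chi$ be a cutoff equal to one on $\|x\|\le2\delta$.
Let $\vartheta$ be smooth and zero on $[0,\delta]$, with $\vartheta''>0$ on $(\delta,\infty)$ and $\vartheta''=1$ eventually.
Replace $V_0$ by $\chi V_0+C\vartheta(\|x\|)$ with $C$ large.
Then $V_0\in\V$, it is unchanged on $\|x\|\le\delta$, and its Hessian is uniformly positive definite outside every neighbourhood of the origin.

For this potential $R_0=\R[t]/(t^n)$.
With $\xi=(1,\dots,1)$, the components of $H\xi$ have classes $nt^{n-1},w_1,\dots,w_{d-1}$.
By the Vandermonde determinant, $w_1,\dots,w_{n-1}$ span $\R[t]/(t^{n-1})$.
Hence the first $n$ components of $H\xi$ form a basis of $R_0$.

\paragraph{Splitting the mode}
Put
\[
V_\varepsilon=V_0+\chi\int_0^t\Big(\prod_{|j|<m}(\tau-j\varepsilon)-\tau^n\Big)\dd\tau,
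\]
with gradient $\phi_\varepsilon$ and Hessian $H_\varepsilon$.
For small $\varepsilon>0$, there are $m$ nondegenerate minima, at $z=0$ and $t=(m-1)\varepsilon,(m-3)\varepsilon,\dots,-(m-1)\varepsilon$.

Apply the proof of Lemma~\ref{lem:prep} to the germ $(x,\varepsilon)\mapsto(\phi_\varepsilon(x),\varepsilon)$.
It gives $\eta\in(0,\delta/3)$ such that, for $\|x\|\le3\eta$ and small $\varepsilon$, every polynomial in $x$ has the form $\sum_{k\le n}b_k(\phi_\varepsilon,\varepsilon)(H_\varepsilon\xi)_k$.
On a fibre contained in this ball, the components of $H_\varepsilon\xi$ therefore span $R_y$ modulo any power of the maximal ideals.
By Nakayama's lemma they span $R_y$, so $\sigma_{y,\xi}$ is onto.

For $\varepsilon$ small enough, $H_\varepsilon$ is positive definite on $\|x\|\ge\eta$.
Also, $\phi_\varepsilon(x)=\phi_\varepsilon(x')$ implies $\|x-x'\|\le\eta$, because $\phi_0$ has a uniformly continuous inverse and $\phi_\varepsilon\to\phi_0$ uniformly.
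If $x\ne x'$, the segment joining them must meet the ball of radius $\eta$, so $\|x\|\le2\eta$.
Theorem~\ref{thm:explicit} thus applies to $V_\varepsilon$ with $Y=\phi_\varepsilon(\{\|x\|\le2\eta\})$. \qed

\subsection{Proof of Theorem~\ref{thm:low}: Dimensions One and Two}\label{pf:low}

\paragraph{Dimension one}
If $V''>0$, then $\phi$ is a diffeomorphism and Lemma~\ref{lem:reduce} applies.
Otherwise $V''(z)=0$ for some $z$, since dissipativity makes $V''$ positive somewhere.
For $g\in\K$ we have
\[
\textstyle\A_Vg(z)=-\phi(z)g(\phi(z)),\qquad\int_z^\infty\A_Vg\dd P=-p(z)g(\phi(z)).
\]
For small $\alpha>0$, the measure
\[
P+\alpha\Big(\delta_z-\frac{\phi(z)}{p(z)}\mathbf 1_{(z,\infty)}P\Big)
\]
is therefore positive and annihilates every $\A_Vg$.
After normalisation it has zero KSD, and it differs from $P$ because it has an atom.

\paragraph{Dimension two}
Suppose the open set $O$ on which $H$ has a negative eigenvalue is nonempty.
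If $O$ contains a regular point, then by Sard's theorem some fibre $\phi^{-1}(y)$ consisting of regular points meets $O$.
That fibre also contains a global minimiser of $V(x)-y\cdot x$, which is not in $O$.
So $N(V)\ge3$ by parity, and control fails by Theorem~\ref{thm:fail}.

It remains to exclude the case in which $H$ has rank one throughout $O$.
We use the classical argument for developable surfaces \citep{HN1959}.
Let $k$ be a local unit field with $Hk=0$, and put $\lambda=\tr H<0$ and $\tau=\nabla\cdot k$.
Differentiating $Hk=0$ and using the symmetry of third derivatives gives $\partial_kH=-H\,Dk$.
This matrix is symmetric, so $H\partial_kk=0$, and hence $\partial_kk=0$.
The integral curves of $k$ are thus straight, and $\phi$ is constant along them.

Taking the trace of $\partial_kH=-H\,Dk$ gives $\partial_k\lambda=-\lambda\tau$.
Taking the divergence of $\partial_kk=0$ gives $\partial_k\tau=-\tau^2$.
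So $1/\lambda$ is affine along each curve, and $\lambda$ cannot tend to zero in finite length.
Each curve therefore stays in $O$ and is a complete line on which $\phi$ is constant.
This contradicts properness. \qed

\end{document}
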